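# CONJUGATE CONVEX FUNCTIONS BY A SINGLE SEPARATION

Claude

*Autonomous unpublished manuscript*

## Synopsis

A closed convex function with non-empty domain in a locally convex space equals its second conjugate. This theorem of Fenchel, Moreau and Brøndsted is proved here by separating the epigraph, once, from a line segment, chosen so that the separating hyperplane cannot be vertical. Brøndsted's description, in reflexive Banach spaces, of the conjugate pairs whose domains have relative interior points is then deduced from the uniform boundedness principle.

## Introduction

The aim of this note is to simplify the proof of the central theorem of A. Brøndsted's paper [3], the equality $f''=f$ for closed convex functions ([3], 3.10). In finite dimension the theorem is due to W. Fenchel [5]. Its extension to locally convex spaces is the work of W. L. Jones [6], J. J. Moreau [7] and Brøndsted.

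The usual proofs separate a point from the epigraph of $f$, and must then deal with the possibility that the hyperplane is vertical. In [3], and in I. Ekeland and R. Temam [4], another separation supplies a non-vertical hyperplane, and the two are combined with a suitably chosen weight. H. Brezis ([2], Theorem 1.11) first treats $f\ge 0$ by perturbing the hyperplane, and reduces the general case to this one by another separation. S. Simons ([10], Theorem 10.1) avoids hyperplanes by estimating $f$ from below in terms of a seminorm and applying his Hahn–Banach–Lagrange theorem.

Here the point is replaced by a segment which starts at it, stays below the graph, and ends beneath a point where $f$ is finite. A hyperplane strictly separating this segment from the epigraph is already the required one. Thus there is no second separation, no vertical case, no perturbation and no estimate. The existence of the conjugate comes out of the same argument.

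The ingredients are classical. In particular, the observation that a hyperplane passing strictly between two points of a vertical line is non-vertical is the one used in [3], 3.7. What is added is the choice of the segment. I have not seen it elsewhere, though so elementary a device may have been noticed before.

Section 1 states the two textbook theorems on which everything rests, and Section 2 fixes the terminology. Section 3 contains the main proof (3.2), followed by the determination of the second conjugate of any function having a conjugate, and a criterion for a convex function to have one. Section 4 gives a short proof of the concluding theorem of [3], on reflexive Banach spaces, which needs no continuity theorem for convex functions. No result proved in [3] is assumed.

## 1. Locally convex spaces

Throughout, $E_1$ and $E_2$ are real locally convex Hausdorff spaces, each of which is the topological dual of the other. The value of $\xi\in E_2$ at $x\in E_1$ is written $\xi x$. The space $E_1\times\mathbb R$ is locally convex, and its continuous affine functions have the form
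$$L(z,r)=cr-h(z),$$
where $c\in\mathbb R$ and $h$ is a continuous affine function on $E_1$.

**1.1.** *Let $A$ and $K$ be disjoint non-empty convex sets in a locally convex space, $A$ closed and $K$ compact. Then some continuous affine function is strictly positive on $A$ and strictly negative on $K$* ([9], Theorem 3.4 (b)).

This is no deeper than the case where $K$ is a point, to which it reduces on separating the origin from the closed convex set $A-K$.

The following is needed in Section 4 only. For a subset $M$ of one of the two spaces, $M^\perp$ is its annihilator in the other. By 1.1, $N^{\perp\perp}=N$ for every closed subspace $N$. A *relative interior point* of $M$ is an interior point of $M$ within its closed affine hull $m(M)$.

**1.2.** *A family of continuous linear functions on a Banach space which is bounded at each point is bounded in norm* ([2], Theorem 2.2).

## 2. Functions and their epigraphs

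As in [3], a *function* $(D,f)$ in $E_1$ is a real function $f$ on a non-empty set $D\subseteq E_1$. We put $f=+\infty$ outside $D$, and read inequalities between functions accordingly. The *epigraph* is
$$[D,f]=\{(x,r)\in E_1\times\mathbb R\mid r\ge f(x)\}.$$
The function is *convex* if its epigraph is convex, and *closed* if $f$ is lower semi-continuous on all of $E_1$. The latter restates the definition in [3], which asks for lower semi-continuity on $D$ and for the lower limit $+\infty$ at the points of $\overline D\setminus D$.

**2.1.** *A function is closed if and only if its epigraph is closed. The sets $\{x\mid f(x)\le a\}$, $a\in\mathbb R$, are then closed.*

*Proof.* Let $f$ be closed and $a<f(x)$. Take $a<a_1<f(x)$. Then $f>a_1$ on a neighbourhood $U$ of $x$, and $U\times(-\infty,a_1)$ is a neighbourhood of $(x,a)$ missing the epigraph. Conversely, a closed epigraph has closed horizontal sections $\{x\mid f(x)\le a\}$, and the closedness of these sets is lower semi-continuity. ∎

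## 3. The second conjugate

For a function $(D,f)$ in $E_1$ put
$$f'(\xi)=\sup_{x\in D}\,(\xi x-f(x)),\qquad D'=\{\xi\in E_2\mid f'(\xi)<\infty\}.$$
When $D'\neq\emptyset$, we say that $(D,f)$ *has the conjugate* $(D',f')$. The same construction, with the spaces interchanged, then gives the second conjugate $(D'',f'')$. As suprema of continuous affine functions, $f'$ and $f''$ are closed and convex.

**3.1.** *A function $(D,f)$ has a conjugate if and only if it has a continuous affine minorant. In that case $f''$ is the supremum of all such minorants; in particular $f''\le f$.*

*Proof.* The function $x\mapsto\xi x-\beta$ is a minorant of $f$ exactly when $\beta\ge f'(\xi)$. ∎

We come to the main theorem.

**3.2. Theorem.** *A function $(D,f)$ is closed and convex if and only if it has a conjugate and $(D'',f'')=(D,f)$.*

*Proof.* We have just noted that second conjugates are closed and convex. Conversely, let $(D,f)$ be closed and convex, let $x\in E_1$, and let $a<f(x)$ be real. By 3.1 it suffices to find a continuous affine minorant $h$ of $f$ with $h(x)>a$.

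Follow the segment from $x$ to some point of $D$. Stop at the first point where $f\le a$, or at the end if there is none; this is possible because $\{z\mid f(z)\le a\}$ is closed. The stopping point $y$ satisfies
$$f(y)<\infty,\qquad f((1-t)x+ty)>a\quad\text{for }0\le t<1.$$
Take $b<\min\{a,f(y)\}$, and let $S$ be the segment from $(x,a)$ to $(y,b)$. It misses $[D,f]$, since its points with parameter $t<1$ have height at most $a$, and its last point has height $b<f(y)$.

By 1.1, some continuous affine function $L(z,r)=cr-h(z)$ is positive on $[D,f]$ and negative on $S$. From
$$L(y,b)<0<L(y,f(y))$$
we get $c>0$, so we may take $c=1$. Then $h<f$ on $D$, and $h(x)>a$. ∎

The forms of the theorem given in [3], 3.9 and 3.11, are corollaries.

**3.3. Theorem.** *For any function $(D,f)$ having a conjugate,*
$$[D'',f'']=\overline{\operatorname{conv}[D,f]}.$$
*Hence $f''$ is the greatest closed convex minorant of $f$.*

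*Proof.* Call the right-hand side $C$. The set $[D'',f'']$ is closed, convex and contains $[D,f]$, so it contains $C$. Upward translations map $[D,f]$ into itself, and therefore $C$ into itself. Thus each non-empty vertical section of $C$ is a closed half-line bounded below, and $C$ is the epigraph of a closed convex function $g\le f$. By 3.2 and 3.1, $g=g''\le f''$, that is, $[D'',f'']\subseteq C$. Finally, the epigraph of any closed convex minorant of $f$ contains $C$. ∎

For completeness we add the existence criterion of [3], 3.12, with the standard separation argument.

**3.4. Theorem.** *Let $(D,f)$ be convex, and let $x\in\overline D$. Then $(D,f)$ has a conjugate if and only if $f$ is bounded below in a neighbourhood of $x$.*

*Proof.* A continuous affine minorant is bounded below near $x$. Conversely, if $f$ is bounded below near $x$, some point $(x,a)$ lies outside the closed convex set $\overline{[D,f]}$. By 1.1, take $L(z,r)=cr-h(z)$ positive on this set and negative at $(x,a)$. Letting $r\to\infty$ gives $c\ge0$. If $c=0$, then $h<0$ on $D$ and $h(x)>0$, contrary to $x\in\overline D$. So $c>0$, and $h/c$ is a continuous affine minorant of $f$. ∎

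## 4. Conjugate pairs whose domains have relative interior points

In this section $E_1$ and $E_2$ are reflexive Banach spaces, each the dual of the other with the dual norm.

The *linearity space* of a closed convex function $(D,f)$ is the largest subspace $F$ such that $D+F=D$ and, for $x\in D$, the difference $f(x+z)-f(x)$ is a continuous linear function of $z\in F$ which does not depend on $x$. Its existence is part of the next statement (cf. [3], 5.1). We write
$$\|x\|_F=\sup\{|\eta x|\mid \eta\in F^\perp,\ \|\eta\|\le1\}.$$

**4.1.** *Let $(D,f)$ be closed and convex, with conjugate $(\Gamma,\varphi)$, and let $N$ be the closed linear span of $\Gamma-\Gamma$. Then the linearity space is $F=N^\perp$. Consequently $F^\perp=N$, and $m(\Gamma)=\xi+F^\perp$ for each $\xi\in\Gamma$.*

*Proof.* If $z\in N^\perp$, then $\xi z$ has the same value for all $\xi\in\Gamma$. Since $f=\varphi'$ by 3.2, we get $f(x+z)=f(x)+\xi z$ for all $x\in E_1$. So $N^\perp$ has the required properties.

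If $z$ belongs to any subspace with these properties, there is a constant $c$ with $f(x+z)=f(x)+c$ for all $x\in E_1$. Taking conjugates gives $\varphi(\xi)-\xi z=\varphi(\xi)-c$. Hence $\xi z=c$ on $\Gamma$, and $z\in N^\perp$. ∎

The following criterion contains [3], 5.2. For $N=E_2$ it is commonly named after Moreau and R. T. Rockafellar (see [8]). It is usually derived from the continuity of a closed convex function in the interior of its domain, a property known to be tied to uniform boundedness (see M. D. Voisei [11]). We apply 1.2 directly. A similar use of 1.2 occurs in H. Attouch and H. Brezis [1], and the division by a weight is familiar from proofs that monotone operators are locally bounded.

**4.2. Theorem.** *Let $(D,f)$ have the conjugate $(\Gamma,\varphi)$, let $N$ be any closed subspace of $E_2$, and put*
$$p(x)=\sup\{|\eta x|\mid\eta\in N,\ \|\eta\|\le 1\}.$$
*For $\xi_0\in E_2$ the following are equivalent:*

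a) *$\Gamma$ contains a neighbourhood of $\xi_0$ in $\xi_0+N$.*

b) *There are $x_0\in E_1$, $\varrho>0$ and $\sigma\in\mathbb R$ such that $f(x)\ge\varrho\,p(x-x_0)-\sigma+\xi_0x$ on $D$.*

*Proof.* Assume b). Since $p(x-x_0)\ge p(x)-p(x_0)$, we may take $x_0=0$ after increasing $\sigma$. For $\eta\in N$ with $\|\eta\|\le\varrho$ we then have
$$\varphi(\xi_0+\eta)\le\sup_{x\in D}\,(\eta x-\varrho\,p(x))+\sigma\le\sigma,$$
which gives a).

Assume a). Put $\sigma=\varphi(\xi_0)+1$ and $g(x)=f(x)-\xi_0x+\sigma$, so that $g\ge1$ on $D$. For every sufficiently small $\eta\in N$ the number $k_\eta=|\varphi(\xi_0+\eta)-\sigma|$ is finite, and
$$\eta x\le f(x)-\xi_0x+\varphi(\xi_0+\eta)\le g(x)+k_\eta\le(1+k_\eta)\,g(x)\qquad(x\in D).$$
The same applies to $-\eta$. By homogeneity, the linear functions $\eta\mapsto\eta x/g(x)$, $x\in D$, are therefore bounded at each point of the Banach space $N$. By 1.2 their norms $p(x)/g(x)$ are at most $1/\varrho$ for some $\varrho>0$. This is b) with $x_0=0$. ∎

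We can now prove Theorem 5.3 of [3].

**4.3. Theorem.** *Let $\mathfrak C_1$ consist of the closed convex functions $(D,f)$ in $E_1$ such that*

(i) *$D$ has a relative interior point;*

(ii) *$f(x)\ge\varrho\|x-x_0\|_F-\sigma+\xi_0x$ on $D$ for some $x_0\in E_1$, $\xi_0\in E_2$, $\varrho>0$ and $\sigma\in\mathbb R$, where $F$ is the linearity space of $(D,f)$.*

*Define $\mathfrak C_2$ in $E_2$ in the same way. Then conjugation maps each of these classes onto the other. Moreover, two mutually conjugate closed convex functions, in $E_1$ and $E_2$, which both satisfy* (i) *belong to $\mathfrak C_1$ and $\mathfrak C_2$ respectively.*

*The corresponding assertions hold for the subclasses $\mathfrak D_1$, $\mathfrak D_2$ obtained by requiring an interior point in* (i) *and using the norm itself in* (ii). *The functions in these subclasses have linearity space $\{0\}$.*

*Proof.* By 4.1, and 4.2 with $N=F^\perp$, condition (ii) says that $D'$ has a relative interior point. So a closed convex function belongs to $\mathfrak C_1$, or to $\mathfrak C_2$, exactly when its own domain and that of its conjugate both have relative interior points. By 3.2, conjugation pairs off the closed convex functions in $E_1$ with those in $E_2$, and the condition just found is symmetric in the two members of a pair. This proves the assertions about $\mathfrak C_1$ and $\mathfrak C_2$.

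For $\mathfrak D_1$ and $\mathfrak D_2$, use 4.2 with $N=E_2$. Then $p$ is the norm, and the same argument applies with interior points. Finally, if $D'$ has an interior point, then $D'-D'$ spans the whole space, and $F=\{0\}$ by 4.1. ∎
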